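\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\e}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf ELAPSED-TIME PROFILES OF VALUE FUNCTIONS FOR\\[1mm]
STOCHASTIC IMPULSE CONTROL WITH A DECISION LAG}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent
{\bf Abstract.} For finite horizon impulse control with a decision lag, Li and
Yong proved that the value function is nonincreasing and $\frac12$-H\"older
continuous in the time $r$ elapsed since the last impulse. We keep their
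assumptions and suppose that the diffusion coefficient, which may degenerate,
is $\beta$-H\"older in time, with $0<\beta<\frac12$. Away from the end of the
lag, the terminal time and finitely many deadlines, the exponent then improves
to $\frac12+\beta$. Conversely, if the horizon is at least two lags long, every
nonincreasing $(\frac12+\beta)$-H\"older function on a compact interval of
elapsed times shorter than the lag is the profile of a value function, in state
dimension $\lfloor1/\beta\rfloor+2$. In particular, in dimension four the
derivative $V_r$ in the Hamilton--Jacobi--Bellman equation can be a nonzero
singular measure. For $\beta=\frac12$ we obtain the modulus
$\e\sqrt{\log(1/\e)}$ on the same region, and show that it is optimal among
estimates independent of the state dimension.\par}

\section{Introduction}

Fix a horizon $T>0$ and a {\it decision lag} $\delta\in(0,T)$. Let $W$ be a
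$d$-dimensional Brownian motion with augmented natural filtration
$\{\cF_u\}_{u\ge0}$, and let $K\subseteq\R^n$ be a closed convex cone. The
controlled state solves
\begin{equation}
X_u=x+\int_t^ub(w,X_w)\,dw+\int_t^u\sigma(w,X_w)\,dW_w+\sum_{\tau_i\le u}\xi_i,
\qquad u\in[t,T].
\end{equation}
An {\it impulse control} consists of stopping times $\tau_1\le\tau_2\le\cdots$
with values in $[t,T]\cup\{\infty\}$ and $\cF_{\tau_i}$-measurable impulses
$\xi_i\in K$. The value $\infty$ means that the impulse is never made. If the
last impulse before $t$ took place $r$ time units ago, we require
\begin{equation}\label{lag}
\tau_1\ge\big(t+(\delta-r)^+\big)\wedge T,\qquad
\tau_{i+1}\ge(\tau_i+\delta)\wedge T .
\end{equation}
The number $r$ is the {\it elapsed time}. As in \cite{LY}, impulses at time $T$
are exempt from the lag. A control is admissible if it satisfies \eqref{lag}
and has finite cost
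\begin{equation}
J=\E\Big[\int_t^Tg(u,X_u)\,du+h(X_T)+\sum_{\tau_i\le T}\ell(\tau_i,\xi_i)\Big].
\end{equation}

\noindent{\bf Problem (IC).} Given $(t,r,x)$, minimize $J$ over the admissible
controls.

\medskip
The infimum is denoted by $V(t,r,x)$, and we call $r\mapsto V(t,r,x)$ an
{\it elapsed-time profile}. It records the price of having to wait. Under the
assumptions (H1)--(H2) of Section 2, Li and Yong
\cite[Theorem 2.4 and Lemma 2.7]{LY} proved that $V$ is bounded, that it is
nonincreasing in $r$, and that
\begin{equation}\label{LYbound}
|V(t,r,x)-V(\hat t,\hat r,\hat x)|\le
C\big(|t-\hat t|^{1/2}+|r\wedge\delta-\hat r\wedge\delta|^{1/2}+|x-\hat x|\big).
\end{equation}
For $r<\delta$ their Hamilton--Jacobi--Bellman (HJB) equation, understood in
the viscosity sense, is
\begin{equation}\label{HJB}
V_t+V_r+\langle b,V_x\rangle+\tfrac12\operatorname{tr}(\sigma^\top V_{xx}\sigma)+g=0 .
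\end{equation}
The term $V_r$ is the distinctive feature of their formulation. It is therefore
natural to ask which functions can be profiles, whether the exponent in
\eqref{LYbound} can be raised, and whether $V_r$ is a function at all.

Impulse control with delay has also been studied by Bruder and Pham \cite{BP},
Palczewski and Stettner \cite{PS}, and Hamad\`ene and Hdhiri \cite{HH}. In the
related problem of multiple stopping with a refraction period, the
{\it deadlines} $T,T-\delta,T-2\delta,\dots$ are known to be singular times;
see Bender \cite{Be}. Ano \cite{An} recently proved local Lipschitz regularity
in time between deadlines for put options in the Black--Scholes model, which is
nondegenerate and time-homogeneous. For Problem (IC) with a degenerate
diffusion, we know of no published improvement of \eqref{LYbound}.

The closest results for degenerate equations are those of Buckdahn, Cannarsa
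and Quincampoix \cite{BCQ} and, with an obstacle, of Buckdahn, Huang and Li
\cite{BHL}. By a time change of the Brownian motion, they prove that the value
function is locally Lipschitz in time before $T$ when the data are Lipschitz in
time and state. Suppose instead that $\sigma$ is $\beta$-H\"older in time. A
time change of size $\e$, spread over an interval of length $l$, then gives an
error bound of order $\e l^{-1/2}+\e^\beta l^{1/2}$ for the diffusion term.
This is never smaller than $\e^{(1+\beta)/2}$.

Here we obtain the exponent $\frac12+\beta$ for $\beta<\frac12$, provided that
$r$ stays away from $\delta$, $t$ stays away from $T$, and the lag does not
expire just before a deadline (Theorem \ref{upper}). No ellipticity is assumed,
and $b$, $g$, $\ell$ need no modulus of continuity in time. In place of a time
change we use infinitesimal rotations of the Brownian increments on dyadic
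intervals. Gaussian integration by parts along rotations is a classical device.
Its advantage here is that only first derivatives of the data appear. We pass
from the uncontrolled equation to Problem (IC) by a comparison in the spirit of
the Lewy--Stampacchia inequality \cite{LS}.

We then prove a converse (Theorem \ref{converse}). If $T\ge2\delta$ and the
dimension is unrestricted, monotonicity and $(\frac12+\beta)$-H\"older
continuity are the only constraints on a profile $V(0,\cdot,x)$ over a compact
interval that avoids the exceptional points. In dimension four, $V$ can be
strictly decreasing in $r$ on an open set on which $V_r=0$ almost everywhere.
The construction uses two impulses separated by exactly one lag. The first
stores its own date in a Cantor set, by a digit map of the kind used by Whitney
\cite{Wh}.

Section 2 contains the assumptions and the estimate for the uncontrolled
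equation. The improved regularity is proved in Section 3, and the converse in
Section 4. Section 5 treats the endpoints of the range of $\beta$ and the
exceptional times, and Section 6 concludes. A standard dynamic programming
argument is deferred to the appendix.

\section{The Value Function and the Uncontrolled State}

Matrices carry the Frobenius norm. The first two assumptions are those of
\cite{LY}.

\medskip\noindent{\bf(H1)} The maps $b:[0,T]\times\R^n\to\R^n$ and
$\sigma:[0,T]\times\R^n\to\R^{n\times d}$ are continuous, bounded by $L$, and
$L$-Lipschitz in $x$.

\medskip\noindent{\bf(H2)} The functions $g$ and $h$ are continuous, bounded by
$L$, and $L$-Lipschitz in $x$. The function $\ell$ is continuous on
$[0,T]\times K$ and nonincreasing in time. For some $\ell_0,\alpha>0$,
\[
\ell(t,\xi+\hat\xi)<\ell(t,\xi)+\ell(t,\hat\xi),\qquad
\ell(t,\xi)\ge\ell_0+\alpha|\xi| .
\]

\noindent{\bf(H3)} For a given $\beta\in(0,\frac12]$, one has
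$|\sigma(t,x)-\sigma(\hat t,x)|\le L|t-\hat t|^\beta$ for all $t,\hat t,x$.

\medskip
For $0<\e\le T$ define
\begin{equation}
\omega(\e)=\begin{cases}\e^{\frac12+\beta},&\beta<\frac12,\\
\e\sqrt{\log(eT/\e)},&\beta=\frac12,\end{cases}
\end{equation}
and put $\omega(0)=0$ and $\omega(\e)=\omega(T)$ for $\e>T$. Then $\omega$ is
nondecreasing and $\omega(\e)/\e$ is nonincreasing. In particular $\omega$ is
subadditive, and
\begin{equation}\label{omega}
\omega(u)\le\omega(\e)\Big(1+\frac u\e\Big),\qquad
u+u^{\frac12+\beta}\le C\omega(u),\qquad 0\le u\le T,\ \e>0 .
\end{equation}
In Sections 2 and 3, $C$ depends only on $L,T,\delta,\beta,d,\ell(0,0)$, and on
the parameters $\eta$ and $B$ where these occur. It never depends on $n$.

It is convenient to replace $r$ by the time at which the lag expires. For
$s\ge t$, let $v(t,s,x)$ be the infimum of $J$ when the first condition in
\eqref{lag} is replaced by $\tau_1\ge s\wedge T$. Thus $v$ is nondecreasing in
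$s$, constant in $s\ge T$, and
\[
V(t,r,x)=v(t,t+\delta-r,x),\qquad 0\le r\le\delta .
\]
Set $U(s,x)=v(s,s,x)$, $\psi(T,x)=U(T,x)$, and
\begin{equation}\label{psi}
\psi(u,x)=\inf_{\xi\in K}\big\{v(u,u+\delta,x+\xi)+\ell(u,\xi)\big\},\qquad u<T .
\end{equation}
By Gronwall's inequality, the cost of each fixed control is $C$-Lipschitz in
$x$. Also $|v|\le L(T+1)$. Hence $v$, $U$ and $\psi$ are bounded by a constant
$C_0$ and are $C_0$-Lipschitz in $x$.

Let $X^{t,x}$ be the state without impulses, and write
$P_{t,u}f(x)=\E f(X^{t,x}_u)$. We use the following form of dynamic
programming; compare \cite[Theorem 3.1]{LY}. It is proved in the appendix.

\begin{lemma}\label{dpp}
Assume {\rm(H1)--(H2)}. For $0\le t\le s\le T$,
\begin{align}
v(t,s,x)&=\inf_{s\le\tau\le T}
\E\Big[\int_t^\tau g(u,X^{t,x}_u)\,du+\psi(\tau,X^{t,x}_\tau)\Big]\label{stop}\\
&=\int_t^sP_{t,u}[g(u,\cdot)](x)\,du+P_{t,s}[U(s,\cdot)](x),\label{linear}
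\end{align}
where $\tau$ ranges over stopping times.
\end{lemma}

Removing the noise for a time $\e$ can move the state by an amount of order
$\sqrt\e$. The next result shows that its law moves much less.

\begin{proposition}\label{key}
Assume {\rm(H1)} and {\rm(H3)}. If $0\le a<c\le T$, $0<\e\le c-a$, and
$f:\R^n\to\R$ is $1$-Lipschitz, then
\begin{equation}\label{keyest}
\|P_{a,c}f-P_{a+\e,c}f\|_\infty+\|P_{a,c}f-P_{a,c-\e}f\|_\infty
\le C\Big(\omega(\e)+\frac{\e}{\sqrt{c-a}}\Big).
\end{equation}
\end{proposition}

\begin{proof}
The left side is at most $C\sqrt\e$, so we may assume $c-a\ge3\e$.
Mollification in $x$ preserves the assumptions. We may therefore also assume
that $b,\sigma,f$ are smooth in $x$ with bounded derivatives.

Let $I_0$ be either $[a,a+\e]$ or $[c-\e,c]$. For $\theta\in[0,1]$, put
$\kappa=\theta$ on $I_0$ and $\kappa=1$ elsewhere, and let $X$ solve
\[
dX_u=b(u,X_u)\,du+\kappa(u)\sigma(u,X_u)\,dW_u,\qquad X_a=x .
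\]
For $\theta=1$ we have $\E f(X_c)=P_{a,c}f(x)$. For $\theta=0$ the state moves
by at most $L\e$ on $I_0$. In that case $\E f(X_c)$ is within $C\e$ of
$P_{a+\e,c}f(x)$ or of $P_{a,c-\e}f(x)$, according to the choice of $I_0$. It
is thus enough to bound $|\partial_\theta\E f(X_c)|$ by the right side of
\eqref{keyest}.

\smallskip{\it Step 1. Linearization.}
Write $\Sigma_u=\sigma(u,X_u)$. Let $\Phi_{u,w}$, $u\le w$, be the solution
operator of the linear equation
\begin{equation}\label{lin}
d\zeta=b_x\zeta\,du+\kappa\sum_{k=1}^d\sigma^k_x\zeta\,dW^k ,
\end{equation}
where $\sigma^k$ is the $k$th column of $\sigma$ and the derivatives are
evaluated along $X$. We have $|b_x\zeta|\le L|\zeta|$ and
$\sum_k|\sigma^k_x\zeta|^2\le L^2|\zeta|^2$. The Burkholder--Davis--Gundy (BDG)
and Gronwall inequalities give, for $\cF_u$-measurable $\zeta$ and $p=2,4$,
\begin{equation}\label{flow}
\begin{gathered}
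\|\Phi_{u,w}\zeta-\zeta\|_p\le C\sqrt{w-u}\,\|\zeta\|_p,\qquad
\|\Sigma_w-\Sigma_u\|_p\le C(w-u)^\beta,\\
\big\|\E[\Phi_{u,w}\zeta\mid\cF_u]-\zeta\big\|_2\le C(w-u)\|\zeta\|_2 .
\end{gathered}
\end{equation}
Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

Starting from $I_0$, place consecutive adjacent intervals $I_1,\dots,I_m$ in
$[a,c]$, where $I_j=[a_j,c_j]$ has length $l_j=2^j\e$ and $m$ is maximal. Then
$m\ge1$ and $l_m>(c-a)/4$. For $0\le j\le m$ and $w\ge c_j$ define
\[
G_j=\frac{W_{c_j}-W_{a_j}}{l_j},\qquad
M_j(w)=\frac1{l_j}\int_{I_j}\Phi_{u,w}\Sigma_u\,du,\qquad
S_j(w)=\Phi_{c_j,w}\Sigma_{a_j}G_j ,
\]
and put $q_j=\E\langle\nabla f(X_c),S_j(c)\rangle$. Since
$\|G_j\|_4\le Cl_j^{-1/2}$,
\begin{equation}\label{qm}
|q_m|\le C(c-a)^{-1/2}.
\end{equation}
The derivative $\dot X=\partial_\theta X$ vanishes up to time $a_0$. It solves
\eqref{lin} with the additional term ${\bf1}_{I_0}\Sigma\,dW$. Hence
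$\|\dot X_u\|_2\le C\sqrt\e$, and then
$\|\dot X_{c_0}-\e\Sigma_{a_0}G_0\|_2\le C\e^{1/2+\beta}$. As
$\dot X_c=\Phi_{c_0,c}\dot X_{c_0}$, we get
\begin{equation}\label{q0}
|\partial_\theta\E f(X_c)-\e q_0|\le C\e^{\frac12+\beta}.
\end{equation}

{\it Step 2. Comparison of neighbouring intervals.}
Fix $0\le j<m$ and write $I_j\cup I_{j+1}=[u_j,w_j]$. Put $\kappa_0=\theta$ and
$\kappa_j=1$ for $j\ge1$. The Malliavin derivative of the state is
$D_uX_w=\kappa(u)\Phi_{u,w}\Sigma_u$ for $a\le u\le w$; see
\cite[Sections 2.2 and 2.3]{Nu}. Let $F$ be smooth with bounded gradient, let
$\chi$ be bounded and $\cF_{u_j}$-measurable, and let $w\ge w_j$. Then
\begin{equation}\label{rot}
\kappa_j\,\E\big[\chi\langle\nabla F(X_w),M_j(w)G_{j+1}\rangle\big]
=\E\big[\chi\langle\nabla F(X_w),M_{j+1}(w)G_j\rangle\big].
\end{equation}
Indeed, both sides equal $\E[\chi F(X_w)\langle G_j,G_{j+1}\rangle]$. For the
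left side, integrate by parts in each coordinate of $W$ in the direction
${\bf1}_{I_j}/l_j$, which leaves $\chi$ and $G_{j+1}$ unchanged. For the right
side, use the direction ${\bf1}_{I_{j+1}}/l_{j+1}$.

For $w\ge w_j$ set
\[
R_j(w)=\kappa_j\big(M_j(w)G_{j+1}-S_{j+1}(w)\big)-\big(M_{j+1}(w)G_j-S_j(w)\big).
\]
Then $R_j(w)=\Phi_{w_j,w}e_j$, where $e_j=R_j(w_j)$ is $\cF_{w_j}$-measurable.
By \eqref{rot},
\begin{equation}\label{tele}
\E\langle\nabla f(X_c),R_j(c)\rangle=q_j-\kappa_jq_{j+1}.
\end{equation}
We claim that
\begin{equation}\label{ej}
\|e_j\|_2\le Cl_j^{\beta-\frac12},\qquad
\big\|\E[e_j\mid\cF_{u_j}]\big\|_2\le Cl_j^{\frac12}.
\end{equation}
For $i\in\{j,j+1\}$, \eqref{flow} gives
\[
\|M_i(w_j)-\Sigma_{u_j}\|_4\le Cl_j^\beta,\qquad
\|S_i(w_j)-\Sigma_{u_j}G_i\|_2\le Cl_j^{\beta-\frac12}.
\]
The first bound in \eqref{ej} follows by H\"older's inequality. For the second,
use \eqref{rot} with $w=w_j$ and $F$ linear. It shows that the two terms of
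$e_j$ containing $M_j$ and $M_{j+1}$ cancel in conditional expectation.
Moreover $\E[\Sigma_{a_i}G_i\mid\cF_{u_j}]=0$, so the last estimate in
\eqref{flow} gives $\|\E[S_i(w_j)\mid\cF_{u_j}]\|_2\le Cl_j\cdot l_j^{-1/2}$.
This proves \eqref{ej}.

\smallskip{\it Step 3. Summation.}
Put $\theta_0=1$ and $\theta_j=\theta$ for $j\ge1$, and define
\[
A_w=\sum_{j:\,w_j\le w}\theta_je_j,\qquad
Z_w=\sum_{j:\,w_j\le w}\theta_j\Phi_{w_j,w}e_j .
\]
By \eqref{tele}, $q_0-\theta q_m=\E\langle\nabla f(X_c),Z_c\rangle$. The process
$Z$ solves the integral form of \eqref{lin} with the adapted forcing term $A$.
Therefore $\|Z_c\|_2\le C\sup_w\|A_w\|_2$. Two of the variables
$e_j-\E[e_j\mid\cF_{u_j}]$ are orthogonal if their indices differ by at least
two, because the corresponding intervals $[u_j,w_j]$ do not overlap. Summing
even and odd indices separately and using \eqref{ej}, we find
\[
|q_0-\theta q_m|\le
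C\Big(\sum_{j<m}l_j^{2\beta-1}\Big)^{1/2}+C\sum_{j<m}l_j^{1/2}
\le C\,\frac{\omega(\e)}\e .
\]
Together with \eqref{qm} and \eqref{q0}, this is the required bound.
\end{proof}

\section{Regularity in the Elapsed Time}

Recall that the deadlines are the times $T-k\delta$, $k=0,1,\dots$. Let
$\Delta(s)$ be the distance from $s$ to the first deadline strictly after $s$,
with $\Delta(s)=\infty$ for $s\ge T$. For $0<\eta<\delta$ define
\[
\mathscr R_\eta=\big\{(t,r)\in[0,T-\eta]\times[0,\delta-\eta]\ :\
\Delta(t+\delta-r)\ge\eta\big\}.
\]

\begin{theorem}\label{upper}
Assume {\rm(H1)--(H3)} and let $0<\eta<\delta$. There is a constant $C$,
depending only on $L,T,\delta,\beta,d,\ell(0,0)$ and $\eta$, such that
\[
|V(t,r,x)-V(\hat t,\hat r,\hat x)|\le
C\big(\omega(|t-\hat t|)+\omega(|r-\hat r|)+|x-\hat x|\big)
\]
for all $(t,r),(\hat t,\hat r)\in\mathscr R_\eta$ and $x,\hat x\in\R^n$.
\end{theorem}

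The proof rests on three lemmas. The first varies the initial time while the
expiry of the lag is kept fixed.

\begin{lemma}\label{tlemma}
Assume {\rm(H1)--(H3)}. If $0\le t\le\hat t$ and $\hat t+\eta\le s\wedge T$, then
\[
|v(t,s,x)-v(\hat t,s,x)|\le C\omega(\hat t-t).
\]
\end{lemma}

\begin{proof}
We may assume $s\le T$. Put $\e=\hat t-t$. By \eqref{linear} and Proposition
\ref{key}, the difference is at most
\[
L\e+C\int_{\hat t}^s\Big(\omega(\e)+\frac\e{\sqrt{u-t}}\Big)du
+C\Big(\omega(\e)+\frac\e{\sqrt\eta}\Big)\le C\omega(\e).\qedhere
\]
\end{proof}

Varying $s$ is a nonlinear question, because the controller may intervene at a
stopping time in $[s,s+\e]$. The second lemma reduces it to a linear one.

\begin{lemma}\label{LSlemma}
Assume {\rm(H1)--(H3)}. Let $0\le t\le s$, $s+2\eta<T$, $0<\e\le\eta$ and
$s'=s+\e$. Suppose that, for some $B\ge0$,
\begin{equation}\label{onesided}
\psi(u',\cdot)\le\psi(u,\cdot)+B\omega(u'-u),\qquad s\le u\le u'\le s+2\eta .
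\end{equation}
Then there is a $C_0$-Lipschitz function $\phi$ such that
\[
v(t,s',x)-v(t,s,x)\le P_{t,s'}\phi(x)-P_{t,s}\phi(x)+C\omega(\e).
\]
\end{lemma}

\begin{proof}
{\it Step 1. A stationary stopping problem.}
Put $\psi_0=\psi(s',\cdot)$, $\lambda=L^2$ and $\Lambda=C_1\omega(\e)/\e$, where
$C_1$ is chosen in Step 2. Let $\bar X^y$ solve
$d\bar X=\sigma(s',\bar X)\,dW$ on $[0,\infty)$ with $\bar X_0=y$. Define
\[
\phi(y)=\inf_\vartheta\E\Big[\Lambda\int_0^\vartheta e^{-\lambda u}du
+e^{-\lambda\vartheta}\psi_0(\bar X^y_\vartheta)\Big],
\]
where $\vartheta$ ranges over bounded stopping times. Clearly
$-C_0\le\phi\le\psi_0$. Since
$e^{-2\lambda u}|\bar X^y_u-\bar X^{y'}_u|^2$ is a supermartingale, $\phi$ is
$C_0$-Lipschitz. As for any optimal stopping value of this type, the option of
waiting makes
\begin{equation}\label{subm}
e^{-\lambda u}\phi(\bar X_u)+\Lambda\int_0^ue^{-\lambda w}dw
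\end{equation}
a submartingale. It is bounded and continuous.

We compare $\bar X$ with the uncontrolled state $X$ as follows. Let
$a\in\{s,s'\}$, start $\bar X$ from $X_a$, and drive it by $W_{a+\cdot}-W_a$.
For any $\{\cF_{a+u}\}$-stopping time $\vartheta\le\eta$, the BDG inequality in
$L^1$ and Gronwall's inequality give
\begin{equation}\label{freeze}
\E\sup_{u\le\vartheta}|X_{a+u}-\bar X_u|\le
C\,\E\Big[\vartheta+\Big(\int_0^\vartheta|a+u-s'|^{2\beta}du\Big)^{1/2}\Big].
\end{equation}

{\it Step 2. Comparison with $U$.}
Take $a=s'$ and $X=X^{s',y}$. Given a bounded stopping time $\vartheta$, put
$\vartheta'=\vartheta\wedge\eta$ and use $s'+\vartheta'$ in \eqref{stop}. By
\eqref{onesided}, \eqref{freeze} and \eqref{omega},
\[
U(s',y)\le\E\big[\psi_0(\bar X_{\vartheta'})+C\omega(\vartheta')\big]
\le\E\Big[\psi_0(\bar X_{\vartheta'})+C\frac{\omega(\e)}\e\vartheta'\Big]
+C\omega(\e).
\]
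Considering the cases $\vartheta\le\eta$ and $\vartheta>\eta$, we see that
\[
\psi_0(\bar X_{\vartheta'})\le e^{-\lambda\vartheta}\psi_0(\bar X_\vartheta)
+C_0\Big(\lambda+\frac2\eta\Big)\vartheta',\qquad
\vartheta'\le e^{\lambda\eta}\int_0^\vartheta e^{-\lambda u}du .
\]
Fix $C_1$ large enough, independently of $\e$, and take the infimum over
$\vartheta$. This yields
\begin{equation}\label{Uphi}
U(s',\cdot)\le\phi+C\omega(\e).
\end{equation}

{\it Step 3. Impulses between $s$ and $s'$.}
Now let $X=X^{t,x}$, and let $\tau$ be a stopping time in $[s,T]$. Apply
optional sampling to \eqref{subm}, and \eqref{freeze} with $a=s$ and
$\vartheta=\tau\wedge s'-s$. Since $\Lambda\e=C_1\omega(\e)$, we get
\begin{equation}\label{almostsub}
\E\phi(X_{\tau\wedge s'})\ge\E\phi(X_s)-C\omega(\e).
\end{equation}
On $\{\tau<s'\}$, \eqref{onesided} gives
$\psi(\tau,X_\tau)\ge\phi(X_\tau)-B\omega(\e)$. Combined with \eqref{Uphi},
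this shows that, pathwise,
\[
H:=\psi(\tau,X_\tau){\bf1}_{\{\tau<s'\}}+U(s',X_{s'}){\bf1}_{\{\tau\ge s'\}}
\ge\phi(X_{\tau\wedge s'})+U(s',X_{s'})-\phi(X_{s'})-C\omega(\e).
\]
Condition on $\cF_{s'}$ on the event $\{\tau\ge s'\}$, and then use
\eqref{linear} and \eqref{almostsub}. We obtain
\begin{align*}
\E\Big[\int_t^\tau g(u,X_u)\,du+\psi(\tau,X_\tau)\Big]
&\ge\E\Big[\int_t^{s'}g(u,X_u)\,du+H\Big]-L\e\\
&\ge v(t,s',x)+\E\phi(X_s)-\E\phi(X_{s'})-C\omega(\e).
\end{align*}
The infimum of the left side over $\tau$ is $v(t,s,x)$.
\end{proof}

After each impulse the state runs freely for a whole lag, or until $T$. This
lets us verify \eqref{onesided} by induction over the deadlines.

\begin{lemma}\label{slemma}
Assume {\rm(H1)--(H3)} and let $0<\eta<\delta$. If $s\ge t+\eta$ and
$\Delta(s)\ge\eta$, then
\[
0\le v(t,s+\e,x)-v(t,s,x)\le C\omega(\e),\qquad\e>0 .
\]
\end{lemma}

\begin{proof}
We prove by induction on $k$ that the assertion holds, for every $\eta$, when
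$s\ge T-k\delta$. For $k=0$ the difference is zero.

Assume the assertion for $k$, and let $T-(k+1)\delta\le s\le T-k\delta-\eta$.
Take $s\le u\le u'\le s+\eta/2$. Then
\[
u'+\eta/2\le(u'+\delta)\wedge T,\qquad u+\delta\ge T-k\delta,\qquad
\Delta(u+\delta)\ge\eta/2 .
\]
Lemma \ref{tlemma} and the induction hypothesis, both with $\eta/2$, give
\[
v(u',u'+\delta,\cdot)\le v(u,u'+\delta,\cdot)+C\omega(u'-u)
\le v(u,u+\delta,\cdot)+C\omega(u'-u).
\]
Since $\ell$ is nonincreasing in time, \eqref{psi} shows that \eqref{onesided}
holds with $\eta/4$ in place of $\eta$. For $\e\le\eta/4$, the assertion now
follows from Lemma \ref{LSlemma} and from Proposition \ref{key} with $a=t$ and
$c=s+\e$. For $\e>\eta/4$ it follows from the boundedness of $v$. The induction
ends after $\lceil T/\delta\rceil$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We may assume $x=\hat x$ and $t\le\hat t$. Put $s=t+\delta-r$ and
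$\hat s=\hat t+\delta-\hat r$. By Lemmas \ref{tlemma} and \ref{slemma},
\[
|v(\hat t,\hat s,x)-v(t,\hat s,x)|+|v(t,\hat s,x)-v(t,s,x)|
\le C\omega(\hat t-t)+C\omega(|\hat s-s|).
\]
It remains to use the subadditivity of $\omega$.
\end{proof}

\section{Characterization of the Elapsed-Time Profiles}

The costs in (H2) must be bounded, so in the examples we replace $|y|$ by means
of the function
\[
\Psi(y)=|\sin y|+\tfrac12y^2 .
\]
Its quadratic part will be produced by a running cost, through the It\^o
isometry. The distribution $\Psi''$ is the sum of $1-|\sin y|$ and of masses
$2$ at the points of $\pi\mathbb Z$. Hence
\begin{equation}\label{Psi}
\Psi(y)-|y|\ \text{ is convex, even and nonnegative.}
\end{equation}
We also note that $\xi\mapsto\max\{2,1+|\xi|/R\}$ is strictly subadditive for
every $R>0$.

\begin{theorem}\label{converse}
Let $T\ge2\delta$, $0<\eta<\delta$ and $0<\beta\le\frac12$, and let $m>1/\beta$
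be an integer. Let $F:[\eta,\delta]\to\R$ be nondecreasing and H\"older
continuous of order $\gamma=\frac12+\beta$. Then there are a number $A>0$ and
data satisfying {\rm(H1)--(H3)}, with $n=m+1$, $d=1$, $b=0$, $K=\R^n$ and
$\ell$ independent of time, such that
\begin{equation}\label{profile}
V(t,r,(y,z))=F(t+\delta-r)+A|y|
\end{equation}
whenever $t\ge0$, $0\le r\le\delta$, $t+\delta-r\in[\eta,\delta]$, and
$(y,z)\in\R\times\R^m$ satisfies $|y|\le1$ and $|z|\le1$.
\end{theorem}

\begin{proof}
Adding a constant to $h$ adds it to $V$. We may therefore assume $F\ge0$ and
prove \eqref{profile} with $4$ added to the right side. Choose $A>0$ so that
\begin{equation}\label{FH}
F(s)\le F(s')+\tfrac A2\big((s-s')^+\big)^\gamma,\qquad s,s'\in[\eta,\delta],
\end{equation}
and put $\Lambda=4+A+\max F$.

\smallskip{\it Step 1. A Cantor set of dates.}
Let $q=2^{-m\beta}$, so that $q<\frac12$. Fix a bijection
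$\nu:\{0,1\}^m\to\{0,\dots,2^m-1\}$. To a sequence $(e_i)_{i\ge1}$ in
$\{0,1\}^m$ associate
\[
\zeta=(2,0,\dots,0)+\sum_{i\ge1}q^ie_i,\qquad
\varrho(\zeta)=\eta+(\delta-\eta)\sum_{i\ge1}2^{-mi}\nu(e_i).
\]
If two sequences first differ at index $i$, then
\[
|\zeta-\zeta'|\ge q^i\,\frac{1-2q}{1-q},\qquad
|\varrho(\zeta)-\varrho(\zeta')|^\beta\le\delta^\beta q^{i-1}.
\]
Thus the points $\zeta$ form a compact set $\mathcal C\subset\{|z|\ge2\}$, and
$\varrho$ is a well-defined map of $\mathcal C$ onto $[\eta,\delta]$. For some
$M\ge T^\beta$,
\begin{equation}\label{whit}
|\varrho(\zeta)-\varrho(\zeta')|^\beta\le M|\zeta-\zeta'|,\qquad
\zeta,\zeta'\in\mathcal C .
\end{equation}

{\it Step 2. The data.}
Define
\[
\Gamma(u,z)=\max_{\zeta\in\mathcal C}
\Big[\big((u-\delta-\varrho(\zeta))^+\big)^\beta-M|z-\zeta|\Big]^+ .
\]
This function is bounded, $\beta$-H\"older in $u$ and $M$-Lipschitz in $z$. It
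vanishes if $u\le\delta+\eta$ or $|z|\le1$. By \eqref{whit},
\begin{equation}\label{Gamma}
\Gamma(u,\zeta)=\big((u-\delta-\varrho(\zeta))^+\big)^\beta,\qquad
\zeta\in\mathcal C .
\end{equation}
So the noise at $\zeta$ starts exactly one lag after the date $\varrho(\zeta)$.
With $M'=\Lambda+AM\sqrt T$, put
\[
Q_0(z)=\min_{\zeta\in\mathcal C}\big[F(\varrho(\zeta))+M'|z-\zeta|\big],\qquad
Q(y,z)=\min\big\{\Lambda,\ Q_0(z)+2A|y|\big\}.
\]
Note that $Q=\Lambda$ when $|z|\le1$. Let $p$ be a continuous probability
density supported in $[\delta,\delta+\eta]$, and let
$R=1+\max_{\mathcal C}|\zeta|$. Writing $\xi=(\xi^y,\xi^z)$, set
\begin{align*}
\sigma(u,y,z)&=(\Gamma(u,z),0,\dots,0)^\top,&
g(u,y,z)&=\tfrac A2\Gamma(u,z)^2+p(u)Q(y,z),\\
\ell(\xi)&=\max\{2,1+|\xi^z|/R\}+A|\xi^y|,&
h(y,z)&=A|\sin y|+\Lambda\min\{1,|z|\}.
\end{align*}
These data satisfy (H1)--(H3), and all costs are nonnegative. Fix $t$, $r$ and
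$x=(y,z)$ as in the statement, and put $s=t+\delta-r$.

\smallskip{\it Step 3. The upper bound.}
Choose $\zeta\in\mathcal C$ with $\varrho(\zeta)=s$. Move the state to
$(0,\zeta)$ at time $s$, and to $(0,0)$ at time $s+\delta\le T$. By
\eqref{Gamma} the state never meets any noise. Since
$[\delta,\delta+\eta]\subseteq[s,s+\delta]$, the cost is
\[
4+A|y|+Q(0,\zeta)\le4+A|y|+F(s).
\]

{\it Step 4. The lower bound.}
Take any admissible control, write $X=(Y,Z)$ for its state, and let
$\mathcal J$ be its total random cost. Put $(y_1,z_1)=x+\xi_1$. We have
$\tau_2\ge s+\delta\ge\delta+\eta$. Hence, before time $\delta+\eta$, the state
takes only the values $x$ and $(y_1,z_1)$. Consider the event
\[
\mathcal A=\{\tau_1<\delta+\eta,\ Q(y_1,z_1)<\Lambda\}\in\mathcal G:=\cF_{\delta+\eta}.
\]
Outside $\mathcal A$, the running cost $pQ$ alone gives
$\mathcal J\ge\Lambda\ge4+A|y|+F(s)$.

On $\mathcal A$, the term $pQ$ contributes at least $Q_0(z_1)+2A|y_1|$. Also
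$|z_1|>1$, so either a second impulse is made or the terminal penalty
$\Lambda\ge2$ is paid. With $N_u=\int_t^u\Gamma(w,Z_w)\,dW_w$, it follows that
\[
\mathcal J\ge4+Q_0(z_1)+2A|y_1|+A\sum_{\tau_i\le T}|\xi_i^y|
+A|\sin Y_T|+\tfrac A2\langle N\rangle_T .
\]
Now $|\xi_1^y|\ge|y|-|y_1|$, and
$|\sin Y_T|\ge|\sin N_T|-|y_1|-\sum_{i\ge2,\,\tau_i\le T}|\xi^y_i|$. Therefore
\[
\mathcal J\ge4+A|y|+Q_0(z_1)+A|\sin N_T|+\tfrac A2\langle N\rangle_T
\qquad\text{on }\mathcal A .
\]
The martingale $N$ vanishes up to time $\delta+\eta$. The It\^o isometry,
\eqref{Psi} and Jensen's inequality give
\[
\E\big[\,|\sin N_T|+\tfrac12\langle N\rangle_T\bigm|\mathcal G\big]
=\E[\Psi(N_T)\mid\mathcal G]\ge\E\big[\,|N_{s+\delta}|\bigm|\mathcal G\big].
\]
On $\mathcal A$, the lag forces $Z=z_1$ on $[\delta+\eta,s+\delta)$. So, given
$\mathcal G$, the variable $N_{s+\delta}$ is centered Gaussian with standard
deviation $\|\Gamma(\cdot,z_1)\|_{L^2(0,s+\delta)}$. Let $\zeta$ attain the
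minimum in $Q_0(z_1)$. By \eqref{Gamma},
\[
\|\Gamma(\cdot,z_1)\|_{L^2(0,s+\delta)}\ge
\frac{\big((s-\varrho(\zeta))^+\big)^\gamma}{\sqrt{2\gamma}}-M\sqrt T\,|z_1-\zeta| .
\]
We have $(\pi\gamma)^{-1/2}\ge\frac12$ and $M'\ge AM\sqrt T$. Using \eqref{FH},
we conclude that on $\mathcal A$
\[
\E[\mathcal J\mid\mathcal G]\ge
4+A|y|+F(\varrho(\zeta))+\tfrac A2\big((s-\varrho(\zeta))^+\big)^\gamma
\ge4+A|y|+F(s).
\]
Taking expectations finishes the proof.
\end{proof}

\begin{corollary}\label{char}
Let $T\ge2\delta$ and $0<\beta<\frac12$. Let $I\subset[0,\delta)$ be a compact
interval such that $T+r\notin\delta\mathbb Z$ for all $r\in I$. For a function
$\varphi:I\to\R$, the following are equivalent.

{\rm(i)} There are data satisfying {\rm(H1)--(H3)}, in some dimension, and a
point $x$, such that $V(0,r,x)=\varphi(r)$ for $r\in I$.

{\rm(ii)} The function $\varphi$ is nonincreasing and H\"older continuous of
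order $\frac12+\beta$.

\noindent In {\rm(i)} one can always take $n=\lfloor1/\beta\rfloor+2$ and $d=1$.
\end{corollary}

\begin{proof}
For small $\eta$ we have $\{0\}\times I\subset\mathscr R_\eta$. So (i) implies
(ii) by Theorem \ref{upper}. Conversely, extend $\varphi$ continuously to
$[0,\delta-\eta]$ by constants, and apply Theorem \ref{converse} to
$F(s)=\varphi(\delta-s)$, with $x=0$.
\end{proof}

\begin{corollary}\label{singular}
Let $T\ge2\delta$ and $0<\beta<\frac12$. There are data satisfying
{\rm(H1)--(H3)} with $n=4$, and a nonempty open subset of
$(0,T)\times(0,\delta)\times\R^4$, on which $V$ is strictly decreasing in $r$
and the distributions $V_t$ and $V_r$ are nonzero singular measures. In
particular $V\notin W^{1,1}_{\rm loc}$.
\end{corollary}

\begin{proof}
Increasing $\beta$ strengthens (H3), so we may assume $\beta>\frac13$ and take
$m=3$. Let $\gamma=\frac12+\beta<1$. Consider a random number in $[0,1]$ whose
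binary digits are independent and equal to $0$ with probability
$2^{-\gamma}>\frac12$. Its law has full support, and is singular by the law of
large numbers. Each dyadic interval of length $2^{-i}$ has mass at most
$2^{-i\gamma}$, so the distribution function is $\gamma$-H\"older. Rescale it to
$[\delta/2,\delta]$ and apply Theorem \ref{converse}.
\end{proof}

In this example $V_t+V_r=0$ on the open set in question. The sum in \eqref{HJB}
is thus a function there, although neither summand is.

\section{Limiting Cases}

Part (i) of the next theorem shows that (H1)--(H2) alone give no exponent above
$\frac12$, even on $\mathscr R_\eta$. It also shows that $\frac12+\beta$ is
optimal already in the plane. Part (ii) shows that for $\beta=\frac12$ no
modulus that is $o(\omega)$ holds with a constant independent of $n$. Parts
(iii) and (iv) show that the end of the lag, the terminal time and every
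deadline must be avoided.

\begin{theorem}\label{limits}
Fix $r_0\in(0,\delta)$ with $T+r_0\notin\delta\mathbb Z$. In each case below
there are data satisfying {\rm(H1)--(H2)}, with $d=1$ and $b=0$, that have the
stated properties.

{\rm(i)} Let $\mu:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with
$\mu(0)=0$. One can have $n=2$ and
\[
V(0,r_0-\e,0)-V(0,r_0,0)\ge\mu(\e)\sqrt{\e/\pi},\qquad0<\e\le r_0 .
\]
If $\mu(\e)=\e^\beta$, the data also satisfy {\rm(H3)}.

{\rm(ii)} Let $m\ge1$ be an integer with $\e:=2^{-m-1}\le r_0$. One can have
$n=m+1$, {\rm(H3)} with $\beta=\frac12$, constants $L$ and $\ell(0,0)$
independent of $m$, and
\[
V(0,r_0-\e,0)-V(0,r_0,0)\ge\tfrac18\sqrt{2m/\pi}\;\e .
\]

{\rm(iii)} One can have $n=2$, data independent of time, and, for
$0<\e\le\delta$,
\[
V(0,\delta-\e,0)-V(0,\delta,0)\ge\sqrt{2\e/\pi},\qquad
V(T-\e,0,0)-V(T,0,0)\ge\sqrt{2\e/\pi}.
\]

{\rm(iv)} Let $t\ge0$ and $0\le r<\delta$ be such that $t+\delta-r$ is a
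deadline. One can have $n=2$, $\sigma$ independent of time, and, for some $c>0$
and all small $\e>0$,
\[
V(t,r,0)-V(t,r+\e,0)\ge c\sqrt\e\,/(\log\e)^2 .
\]
\end{theorem}

\begin{proof}
Parts (i)--(iii) come from one model, in which an impulse turns the noise off.
Take continuous functions $f_1,\dots,f_m$ on $[0,T]$ and numbers $\rho_j>0$. For
$(y,z)\in\R^m\times\R$, let $K=\{0\}\times\R$, $\ell(\xi)=\max\{2,1+|\xi|\}$, and
\[
\sigma=(\sigma_1,\dots,\sigma_m,0)^\top,\qquad\sigma_j=f_j(u)(1-|z|)^+,
\]
\[
g=\frac1{\sqrt m}\sum_j\frac{\sigma_j^2}{2\rho_j},\qquad
h=\frac1{\sqrt m}\sum_j\rho_j\Big|\sin\frac{y_j}{\rho_j}\Big|+2(1-|z|)^+ .
\]
Start from $x=0$ at time $t$, with no impulse before $s\le T$. The impulse costs
and the last term of $h$ add up to at least $2$. By the It\^o isometry, the rest
of $J$ equals $m^{-1/2}\sum_j\rho_j\E\Psi(Y^j_T/\rho_j)$. Each $Y^j$ is a
martingale and $\Psi$ is convex. Hence it is optimal to move to $z=1$ at time
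$s$, and
\begin{equation}\label{model}
v(t,s,0)=2+\frac1{\sqrt m}\sum_j\rho_j\,
\E\Psi\Big(\frac1{\rho_j}\int_t^sf_j\,dW\Big).
\end{equation}
By \eqref{Psi} and Jensen's inequality, for $s\le s'\le T$,
\begin{equation}\label{incr}
v(0,s',0)-v(0,s,0)\ge\sqrt{\frac2{\pi m}}\,
\sum_j\Big(\|f_j\|_{L^2(0,s')}-\|f_j\|_{L^2(0,s)}\Big).
\end{equation}
Put $s_0=\delta-r_0$.

(i) Take $m=1$, $\rho_1=1$ and $f_1(u)=\mu(2(u-s_0)^+)$. Apply \eqref{incr} with
$s=s_0$ and $s'=s_0+\e$, noting that $f_1\ge\mu(\e)$ on $[s_0+\e/2,s_0+\e]$.

(ii) Take $l_j=2^{-j}$, $\rho_j=l_j^{1/2}$ and
$f_j(u)=l_j^{-1/2}(l_j-|u-s_0|)^+$. Then $f_j^2\le l_j$, and
\[
\sum_j|f_j(u)-f_j(u')|^2\le\sum_j\min\Big\{l_j,\frac{|u-u'|^2}{l_j}\Big\}
\le4|u-u'| .
\]
Also $\sum_j\rho_j\le3$, and $h$ is $1$-Lipschitz in $y$. So (H1)--(H3) hold
with $L$ independent of $m$. On $[s_0,s_0+\e]$ we have $f_j^2\ge l_j/4$, while
$\|f_j\|_{L^2(0,T)}\le l_j$. Hence, for $s=s_0$ and $s'=s_0+\e$, each difference
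of norms in \eqref{incr} is at least $(\e l_j/4)/(2l_j)=\e/8$.

(iii) Take $m=1$, $\rho_1=1$ and $f_1=1$ in \eqref{model}, and use
$\Psi(y)\ge|y|$.

(iv) Write $s_*=t+\delta-r=T-k\delta$. For $(y,z)\in\R^2$, let
$K=\{0\}\times\R$, and set
\[
\sigma=\big(\min\{1,(z+1)^+\},0\big)^\top,\qquad
\ell(\xi)=\max\Big\{2,1+\frac{|\xi|}{k+1}\Big\},
\]
\[
f(y)=\sum_{j\ge1}\frac{1+\cos(2^jy)}{j^22^j},\qquad
\Pi_i(z)=(2k+4)\min\{1,3|z-i|\}.
\]
The function $f$ is Lipschitz and $0\le f\le2$. For $1\le i\le k$, let $p_i$ be
a continuous probability density supported in
$[s_*+(i-1)\delta,\,s_*+(i-\frac12)\delta]$. Put
$g=\sum_{i=1}^kp_i(u)\Pi_i(z)$ and $h=f(y)+\Pi_{-1}(z)$. Start from $x=0$ and
write $B_u=W_u-W_t$.

If $\tau_1\ge s_*$, at most $k$ impulses occur before $T$. The cost of a path is
at least $2k+4$, unless $Z$ comes within $\frac13$ of each of $1,\dots,k$ before
$T$ and $|Z_T+1|<\frac13$. In the latter case these visits use all $k$ impulses.
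Then $Z\ge0$ on $[t,T)$, so $Y_T=B_T$, and one more impulse is made at $T$. In
both cases the cost is at least $2(k+1)+f(B_T)$. Thus
\[
v(t,s_*,0)\ge2(k+1)+\E f(B_T).
\]

Now let the lag expire at $s_*-\e$, where $0<\e<(s_*-t)/2\le\delta/2$. Put
$f_\e(y)=\E f(y+W_\e)$. For $1\le i\le k$, move to $z=i$ at time
$s_*-\e+(i-1)\delta$. Move to $z=-1$ at time $T-\e$ if
$f(B_{T-\e})<f_\e(B_{T-\e})$, and at time $T$ otherwise. This control pays no
running cost, and comparison with the preceding bound gives
\[
v(t,s_*,0)-v(t,s_*-\e,0)\ge\E(f_\e-f)^+(B_{T-\e}).
\]
The density of $B_{T-\e}$ is bounded below on $[0,2\pi]$, uniformly in $\e$. The
function $f_\e-f$ has mean zero on that interval. Testing it against
$\cos(2^jy)$, we find
\[
\int_0^{2\pi}(f_\e-f)^+dy=\frac12\int_0^{2\pi}|f_\e-f|\,dy
\ge\frac\pi2\,\frac{1-e^{-4^j\e/2}}{j^22^j}.
\]
It remains to choose $j$ with $4^{-j}\le\e<4^{1-j}$.
\end{proof}

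\section{Conclusion}

For $0<\beta<\frac12$, $T\ge2\delta$ and unrestricted state dimension,
Corollary \ref{char} describes exactly the profiles $V(0,\cdot,x)$ on compact
intervals free of exceptional points. They are the nonincreasing functions of
H\"older class $\frac12+\beta$, singular functions included. For
$\beta=\frac12$, the modulus $\e\sqrt{\log(1/\e)}$ is optimal among estimates
that do not depend on $n$.

Two questions remain open. We do not know whether the logarithm can be removed
in a fixed dimension, or when $\sigma$ is H\"older in time of an order in
$(\frac12,1)$. Nor do we know the least dimensions in which Corollaries
\ref{char} and \ref{singular} hold.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{dpp}]
We may work on Wiener space, where two standard operations are available.

The first is conditioning; see \cite{CTT}. Freeze the Brownian path up to a
stopping time. For almost every such path, the remaining part of a control is a
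control for the restarted Brownian motion, and its cost is the conditional
expectation of the remaining cost. The same applies to later stopping times. In
particular, nearly optimal controls and stopping times for a problem started at
a fixed time $u$ can be chosen independent of $\cF_u$.

The second is pasting. The cost of a fixed control or stopping time is Lipschitz
in the initial state, with a uniform constant. A nearly optimal choice for one
state is therefore nearly optimal for all nearby states. A countable partition
of $\R^n$ into small Borel sets then gives a measurable, uniformly nearly
optimal choice for any $\cF_u$-measurable initial state.

Write $X=X^{t,x}$. Given a control with $\tau_1\ge s$, put
$\tau=\tau_1\wedge T$. Before $\tau$ the controlled state equals $X$. By
conditioning and the definition of $\psi$, the conditional cost from $\tau$
onward is at least $\psi(\tau,X_\tau)$. This proves ``$\ge$'' in \eqref{stop}.

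Conversely, let $\tau$ take finitely many values in $[s,T]$. For each value $u$,
paste on $\{\tau=u\}$ a control that nearly attains $\psi(u,X_u)$. This shows
that $v(t,s,x)$ is at most the expectation in \eqref{stop}. For general $\tau$,
round up to the dyadic grids of $[s,T]$ to obtain $\tau^k\downarrow\tau$. On
$\{\tau=T\}$ we have $\tau^k=T$. On $[0,T)\times\R^n$ the function $\psi$ is
upper semicontinuous, since by \eqref{LYbound} it is an infimum of continuous
functions. Thus $\limsup_k\psi(\tau^k,X_{\tau^k})\le\psi(\tau,X_\tau)$. As
$\psi$ is bounded, Fatou's lemma gives ``$\le$'' in \eqref{stop}.

Finally, apply \eqref{stop} both to $v(t,s,x)$ and to $U(s,\cdot)$. Conditioning
and pasting at time $s$ then give \eqref{linear}.
\end{proof}

\end{document}
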